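\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf E}
\newcommand{\NSF}{\texttt{NSF}}
\newcommand{\ELF}{\texttt{ELF}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\fA}{\mathsf A}
\newcommand{\fB}{\mathsf B}

\title{The Price of Renewing Delayed-Impact Fairness Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier can be certified, from logged data, to leave each protected group at least as well off in the long run as the classifier it replaces. Once deployed, it becomes the standard for its own successor. We determine what renewing this guarantee costs in accuracy. Our setting is binary classification with $d$ feature values, bounded stationary impacts, an initial classifier with full support, and a failure probability $\delta$ shared by all updates. Suppose that the initial classifier is suboptimal and that the constraint binds for a group present at every feature value. We prove that, with probability at least $1-\delta$, any algorithm with this guarantee stays bounded away from the best fair accuracy forever. We then find the minimax regret over a known horizon of $H\ge d$ decisions. With the feasibility margin and all other parameters fixed, it is $\Theta(H^{2/3}+\sqrt{dH})$ for one group, the same as if the baseline never moved. For two or more groups it is $\Theta(d^{1/3}H^{2/3})$, and a single update attains it. For $H$ at least of order $d\log^2d$, the two-group lower bound survives, up to a factor $(\log d)^{1/3}$, even if impacts are known exactly and each group may lose a small constant amount.
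\end{abstract}

\section{Introduction}

Decisions about loans, jobs, or financial aid affect people for years, and a classifier that meets a static fairness criterion can still lower a group's long-term well-being \citep{liu}. \citet{weber} address this problem without a model of the \emph{delayed impact} (DI) of predictions. Their algorithm, \ELF, takes impacts observed under the classifier now in use. It returns either ``No Solution Found'' (\NSF) or a new classifier that meets DI constraints with high confidence. In their running example and experiments, the constraint is that protected groups do at least as well under the new classifier as under the deployed one. They also observe that the accuracy given up for this guarantee shrinks as the dataset grows.

That analysis covers one update. Since data keep arriving, the natural way to improve on it is to retrain, certify the result against the classifier it replaces, and repeat. One would hope to recover, over time, the accuracy lost to early caution. \emph{We show that this loss is permanent, whatever algorithm is used, and we determine its size.}

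\noindent\textbf{Lending example.} A bank has found a more accurate repayment model but is unsure of its effect on the savings of group~1. To pass the fairness test, it adds a cushion by approving some loans that it expects to fail. The model cannot see group membership, so the cushion also benefits group~2. Years later, the bank has enough data to protect group~1 without a cushion. By then, removing the cushion would make group~2 worse off than under the deployed model, so it has to stay.

\noindent\textbf{Contributions.} We study stochastic binary classifiers on $d$ feature values, with impacts in $[0,1]$. We compare a \emph{rolling} baseline, where each classifier is measured against its predecessor, with a \emph{fixed} baseline, where each is measured against the initial classifier. The best attainable accuracy is the same in both cases. We prove the following.

\textbf{1)} Under a rolling baseline, the probability of approaching that accuracy is at most the probability $\delta$ with which the algorithm is allowed to be unfair. This holds on every instance where the initial classifier is suboptimal and the constraint binds for a group present at all feature values (Theorem~\ref{thm:never}).

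\textbf{2)} In the worst case, a substantial update made after $n$ observed impacts leaves a permanent excess error. For $n\ge d$ and other parameters fixed, it is at least of order $\sqrt{1/n}$ with one group and $\sqrt{d/n}$ with two (Theorem~\ref{thm:permanent}).

\textbf{3)} We give matching upper and lower bounds on regret in terms of the horizon, $d$, $\delta$, the feasibility margin, and the delay (Theorem~\ref{thm:minimax}). With one group and a known horizon, the rolling baseline costs only a constant factor. With two groups it can cost a factor of order $d^{1/3}$, and no sequence of updates has a better minimax rate than one well-timed update.

\textbf{4)} For horizons at least of order $d\log^2d$, knowing the impacts and tolerating a small constant loss for each group improves the two-group rate by at most a factor of order $(\log d)^{1/3}$, at constant confidence and margin (Theorem~\ref{thm:robust}).

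\noindent\textbf{Limitations and future work.} Our $\delta$ bounds the probability that \emph{any} update is unfair. This covers a sequence of certificates whose failure probabilities sum to $\delta$. It does not cover an institution that accepts a fresh constant risk at each of unboundedly many updates. Like \citet{weber}, we assume stationarity. Our upper bounds concern the class of all classifiers on a finite feature space and are tuned to the horizon and margin. Their constants are large, and we do not determine the dependence on the number of groups or on the smallest prediction probability of the initial classifier.

\section{Problem statement}
\label{sec:problem}

An individual has a feature value $X\in\{1,\dots,d\}$, a label $Y\in\{0,1\}$, a sensitive attribute $T$, and delayed impacts $I(0),I(1)\in[0,1]$, one for each prediction. An \emph{instance} $P$ is a joint distribution of these variables, and $p$ is the distribution of $X$. A classifier $\pi$ predicts $\widehat Y^\pi=y$ with probability $\pi(X,y)$, using independent randomness. Let $\Pi$ be the set of all classifiers. Thus predictions depend only on features, and impacts depend on a classifier only through its prediction, as in Assumptions 1 and 2 of \citet{weber}. The initial classifier $\beta$ is known.

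\begin{assumption}[Support]
\label{ass:support}
There is an $\eta\in(0,1/2]$ such that $\beta(x,y)\ge\eta$ for all $x$ and $y$.
\end{assumption}

Protected groups are given by Boolean conditionals $c_j=c_j(X,Y,T)\in\{0,1\}$ for $j=1,\dots,k$. Define the loss, the DI on group $j$, and the gain of group $j$ by
\[
\ell(\pi)=\Pr(\widehat Y^\pi\ne Y),\qquad V_j(\pi)=\E[c_j\,I(\widehat Y^\pi)],\qquad G_j(\pi)=V_j(\pi)-V_j(\beta).
\]
Dividing $V_j$ by $\Pr(c_j=1)$ gives the conditional expectation used by \ELF\ and does not change which of two classifiers is better for the group. Let $\pi^\star$ minimize $\ell$ subject to $G_j\ge0$ for all $j$, and write $\ell^\star=\ell(\pi^\star)$. We call $\ell(\pi)-\ell^\star$ the \emph{excess loss} of $\pi$. An instance has \emph{margin} $\gamma$ if some classifier has $G_j\ge\gamma$ for all $j$. This quantifies the strict feasibility in Assumption~7 of \citet{weber}.

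Individuals $t=1,2,\dots$ are drawn independently from $P$. Before individual $t$ arrives, a possibly randomized algorithm chooses the classifier $\pi_t$ to be used, and we set $\pi_0=\beta$. It knows $(X_i,Y_i,T_i,\widehat Y_i)$ for $i<t$ and the impacts $I_i(\widehat Y_i)$ for $i<t-m$, where $m\ge0$ is the \emph{delay}.

\subsection{Algorithmic properties of interest}

\begin{definition}
An algorithm is \emph{rolling-fair} if, on every instance,
\begin{equation}
\label{eq:roll}
\Pr\big(V_j(\pi_t)\ge V_j(\pi_{t-1})\text{ for all $j$ and $t$}\big)\ge1-\delta.
\end{equation}
It is \emph{fixed-fair} if \eqref{eq:roll} holds with $\beta$ in place of $\pi_{t-1}$.
\end{definition}

Every rolling-fair algorithm is fixed-fair. Keeping the current classifier plays the role of \NSF. Moving directly from $\beta$ to $\pi^\star$ harms no group, so $\ell^\star$ is the appropriate benchmark for both definitions. The \emph{regret} over a horizon $H$ is
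\[
\Reg=\sum_{t=1}^H\big(\ell(\pi_t)-\ell^\star\big).
\]
Consider the infimum of all $R$ such that some rolling-fair algorithm has $\Pr(\Reg\le R)\ge3/4$ on every instance with margin $\gamma$. Let $R_k^{\rm roll}$ be its supremum over all $\beta$ satisfying Assumption~\ref{ass:support} and all choices of $k$ conditionals that admit such an instance. Define $R_k^{\rm fix}$ in the same way for fixed-fair algorithms. Algorithms may depend on $H$ and $\gamma$, but must remain fair on instances without a margin.

Throughout, Assumption~\ref{ass:support} holds, $d\ge3$, $0<\gamma,\delta\le1/16$, and $L=\ln(1/\delta)$. Constants hidden by $O$, $\Omega$, and $\asymp$ depend only on $\eta$ and $k$. We write $x_+=\max\{x,0\}$.

\section{Methods for renewing the guarantee}
\label{sec:methods}

This section describes the algorithms that match our lower bounds. In each of them, returning \NSF\ means keeping the current classifier forever.

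\subsection{Estimates and bounds on delayed impact}

Suppose that a classifier $q$ is used on a batch of $n$ individuals. Let $\hat p$ be the empirical distribution of $X$. Let $\hat\ell(\pi)$ be the batch average of $\pi(X,1-Y)$, and let $\hat V_j(\pi)$ be the batch average of the importance sampling estimate $c_jI(\widehat Y)\,\pi(X,\widehat Y)/q(X,\widehat Y)$. Its error is governed by the \emph{coverage}
\[
\cov(\pi;q)=\sum_xp(x)\sum_y\frac{\pi(x,y)}{q(x,y)}.
\]
Coverage is linear in $\pi$, lies between $1$ and $1/\min q$, and satisfies $\cov(q;q)=2$.

\begin{lemma}
\label{lem:est}
Let $0<\epsilon\le\min q$. For fixed $\pi$ and $j$, the bound $|\hat V_j(\pi)-V_j(\pi)|\le2\epsilon\cov(\pi;q)$ fails with probability at most $2e^{-n\epsilon^2}$. With probability at least $1-5ke^{d-n\epsilon^2}$, it holds for all $\pi$ and $j$, and in addition $\max_\pi|\hat\ell(\pi)-\ell(\pi)|\le\epsilon$ and $\|\hat p-p\|_1\le2\epsilon$.
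\emph{\textbf{Proof.} See Appendix~\ref{app:est}.}
\end{lemma}

\subsection{A single update}
\label{sec:single}

The first algorithm is a one-shot procedure like \ELF, with a uniform bound in place of the held-out test. Set
\[
N=\big\lceil(H^2(d+L)/\gamma^2)^{1/3}\big\rceil,\qquad \epsilon=\sqrt{(d+\ln(5k/\delta))/N},\qquad \xi=4\epsilon/\eta.
\]
If $2\xi>\gamma$, return \NSF. Otherwise use $\beta$ for $N+m$ steps and form estimates from the first $N$. Then switch permanently to a minimizer of $\hat\ell(\pi)$ subject to $\hat V_j(\pi)-\hat V_j(\beta)\ge\xi$ for all $j$, or return \NSF\ if there is none.

\subsection{Complete algorithm for one group}
\label{sec:one}

With one group we drop the index $j$. Here repeated updates can do better than a single one. The difficulty is that learning requires exploration, while any increase in $V$ caused by exploration is irreversible. Algorithm~\ref{alg:one} therefore explores with a classifier $q$ that covers all plausible optima and is pushed toward \emph{low} DI. A held-out test then mixes in just enough of a high-DI classifier $z$ to certify the update. The test involves only a line segment of classifiers, so the cushion it requires does not depend on $d$. The parameters are
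\begin{gather}
N=\big\lceil m+(H^2L/\gamma^2)^{1/3}+\sqrt{dH}/\gamma\big\rceil,\qquad n_r=2^rN,\label{eq:N}\\
\omega_r=\sqrt{\ln(2^{r+5}k/\delta)/n_r},\qquad \epsilon_r=\sqrt{d/n_r}+\textstyle\sum_{i\ge0}\omega_i,\label{eq:eps}\\
C_1=60/\eta+3,\quad C_2=8C_1^2,\quad \rho_r=80C_1C_2\,\epsilon_r,\quad w_r=80C_1C_2\,\omega_r.\notag
\end{gather}

\begin{algorithm}[ht]
\caption{Rolling-fair updates for one group}
\label{alg:one}
\begin{algorithmic}[1]
\STATE If $\rho_0>\eta\gamma/160$, return \NSF. Otherwise set $\beta_0=\beta$ and $S_0=\Pi$.
\FOR{epochs $r=0,1,\dots$ until time $H$}
\STATE Use $\beta_r$ on $3n_r$ individuals. Compute $\hat V,\hat\ell,\hat p$ from the first $n_r$, and a second estimate $\tilde V$ from the next $n_r$. Let $\hat\Delta(\pi)=\hat V(\pi)-\hat V(\beta_r)$ and $\tilde\Delta(\pi)=\tilde V(\pi)-\tilde V(\beta_r)$.
\STATE If $r=0$, set $\hat\Gamma=\max_\Pi\hat V-\min_\Pi\hat V$, and return \NSF\ if $\hat\Gamma<\gamma/2$.
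\STATE $s_r\leftarrow40\rho_r/(\eta\hat\Gamma)$ and $F\leftarrow\{\pi\in S_r:\hat\Delta(\pi)\ge-2\rho_r\}$. Return \NSF\ if $F$ is empty.
\STATE $S_{r+1}\leftarrow\{\pi\in F:\hat\ell(\pi)\le\min_F\hat\ell+s_r\}$.
\STATE $Q\leftarrow\{(1-s_r)\pi+s_r(\beta+\pi')/2:\pi\in S_{r+1},\ \pi'\in\Pi\}$.
\STATE Let $q\in Q$ maximize $\sum_{x,y}\hat p(x)\ln q(x,y)-\hat\Delta(q)/\rho_r$, and let $z\in Q$ maximize $\hat\Delta$.
\STATE Let $\pi^\theta=(1-\theta)(3q+\beta_r)/4+\theta z$. Set $\beta_{r+1}=\pi^\theta$ for the smallest $\theta\in[0,1]$ with $\tilde\Delta(\pi^\theta)\ge w_r/2$. Return \NSF\ if there is none.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical results}
\label{sec:results}

Our first result applies instance by instance, under the following condition.

\begin{assumption}[A binding constraint]
\label{ass:bind}
We have $\ell(\beta)>\ell^\star$, and there is a group $j$ such that \textbf{1)} every choice of $\pi^\star$ has $G_j(\pi^\star)=0$, and \textbf{2)} $\Pr(c_j=1\mid X=x)>0$ whenever $p(x)>0$.
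\end{assumption}

With one group, condition \textbf{1)} holds whenever fairness costs any accuracy, that is, whenever $\min_\Pi\ell<\ell^\star$. Indeed, an optimum with positive gain could then be improved by mixing in a more accurate classifier.

\begin{theorem}[No convergence]
\label{thm:never}
On every instance satisfying Assumption~\ref{ass:bind}, every rolling-fair algorithm has
\[
\Pr\Big(\inf_{t\ge1}\ell(\pi_t)>\ell^\star\Big)\ge1-\delta.
\]
\emph{\textbf{Proof.} See Appendix~\ref{app:never}.}
\end{theorem}

The constant is sharp: an algorithm may move to the optimum of one particular instance with probability $\delta$ and otherwise keep $\beta$. The theorem does not conflict with the consistency result of \citet{weber}, which concerns the probability that one run of \ELF\ returns a fair solution.

Next we quantify the loss. Let $\Lambda_1=L$, and let $\Lambda_k=d+L$ for $k\ge2$.

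\begin{theorem}[Early estimation error is permanent]
\label{thm:permanent}
Let $\beta\equiv1/2$ and $n\ge1$. There are $k$ conditionals for which every rolling-fair algorithm has an instance with margin $\gamma$ where the following holds with probability at least $1/2$. All updates are fair, and either
\begin{itemize}
\item[(a)] $\ell(\pi_t)-\ell^\star\ge1/24$ for all $t\le n+m$, or
\item[(b)] $\ell(\pi_t)-\ell^\star\ge\frac1{3000}\min\big\{1,\frac1\gamma\sqrt{\Lambda_k/n}\big\}$ for all $t\ge1$.
\end{itemize}
\emph{\textbf{Proof.} See Appendix~\ref{app:permanent}.}
\end{theorem}

An algorithm must therefore either wait or keep an error set by the data it had when it stopped waiting. For $k\ge2$, the error in (b) has the order that a single update achieves from $n$ observations.

\begin{theorem}[Minimax regret]
\label{thm:minimax}
We have
\begin{align}
R_1^{\rm roll}\asymp R_k^{\rm fix}&\asymp\min\Big\{H,\ m+\Big(\frac{H^2L}{\gamma^2}\Big)^{1/3}+\frac{\sqrt{dH}}\gamma\Big\}&&(k\ge1),\label{eq:rate1}\\
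R_k^{\rm roll}&\asymp\min\Big\{H,\ m+\Big(\frac{H^2(d+L)}{\gamma^2}\Big)^{1/3}\Big\}&&(k\ge2).\label{eq:rate2}
\end{align}
Algorithm~\ref{alg:one} attains the rate for $R_1^{\rm roll}$, and the single update of Section~\ref{sec:single} attains \eqref{eq:rate2}. In all the upper bounds, fairness and the regret bound hold together with probability at least $1-\delta$.
\emph{\textbf{Proof.} See Appendices~\ref{app:lower} and~\ref{app:upper}.}
\end{theorem}

For example, when $d\asymp H^{1/3}$ and the other parameters are constant, protecting a second group raises the regret from $H^{2/3}$ to $H^{7/9}$. The theorem has two further consequences.

First, Theorem~\ref{thm:never} is caused by the moving baseline. A fixed-fair algorithm may return to $\beta$, so it can be restarted on blocks $i=1,2,\dots$ with parameters $(H,\delta,\gamma)=(2^i,\delta2^{-i},1/(16i))$. By \eqref{eq:rate1}, its average excess loss then tends to zero with probability at least $1-\delta$ on every instance with a positive margin.

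Second, the gap between one and two groups requires groups that share feature values. Suppose that the groups partition the feature space. We can then run one copy of Algorithm~\ref{alg:one} per group, at level $\delta/k$. Each copy treats outsiders as one extra feature value with a simulated prediction, a fair-coin label, and zero impact. Excess losses add across copies, which gives the rate \eqref{eq:rate1}.

One might suspect that \eqref{eq:rate2} depends on forbidding arbitrarily small losses, or on impacts being unknown. Our last result removes both features.

\begin{theorem}[Known impacts and a constant tolerance]
\label{thm:robust}
Let $\beta\equiv1/2$ and $H\ge9d\ln^2(10d)$. There is a family of instances with two equally large groups and margin $1/8$, all having the same functions $V_1$ and $V_2$, with the following property. Suppose that an algorithm satisfies
\[
\Pr\big(V_j(\pi_t)\ge V_j(\pi_{t'})-\tfrac1{32}\text{ for all $j$ and all $t'\le t$}\big)\ge1-\delta
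\]
on this family. Then on some member it has $\Reg\ge c\,(H^2d/\ln d)^{1/3}$ with probability at least $1/3$, where $c>0$ is an absolute constant.
\emph{\textbf{Proof.} See Appendix~\ref{app:robust}.}
\end{theorem}

By comparison, with known impacts and a fixed baseline, minimizing the empirical loss under the constraints gives expected regret $O(\sqrt{dH})$.

\section{A hard instance}
\label{sec:instance}

We now make the lending example precise. Let $v=d-2$. The feature values are $\fA$ and $\fB$, each with probability $1/3$, and $1,\dots,v$, each with probability $1/(3v)$. The attribute $T\in\{1,2\}$ is uniform and independent of $(X,Y)$, group $j$ is $\{T=j\}$, and $\beta\equiv1/2$. Given $(X,Y,T)$, the impacts are independent Bernoulli variables, and $I(y)$ has mean $(1+(2y-1)\mu)/2$. The \emph{effect} $\mu$ is shown below, where $\lambda=12\gamma\le3/4$, $0<\epsilon\le\lambda$, and $\sigma\in\{-1,1\}^v$ is unknown.

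\begin{center}
\begin{tabular}{lccc}
\toprule
Feature value & $\fA$ & $\fB$ & $i\in\{1,\dots,v\}$\\
\midrule
Label & $1$ & $0$ & fair coin\\
Effect on group 1 & $-\epsilon$ & $\lambda$ & $\epsilon\sigma_i$\\
Effect on group 2 & $0$ & $\lambda$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

Describe a classifier by the values $a,b,h_1,\dots,h_v\in[-1,1]$ of $2\pi(x,1)-1$ at $x=\fA,\fB,1,\dots,v$. With $\langle\sigma,h\rangle=\frac1v\sum_i\sigma_ih_i$,
\begin{equation}
\label{eq:inst}
\ell=\frac12-\frac{a-b}6,\qquad G_1=\frac{\lambda b-\epsilon a+\epsilon\langle\sigma,h\rangle}{12},\qquad G_2=\frac{\lambda b}{12}.
\end{equation}
The classifier $(a,b,h)=(0,1,0)$ shows that the instance has margin $\gamma$. The classifier $(1,0,\sigma)$ is optimal, so the excess loss is $(1-a+b)/6$.

Raising $a$ improves accuracy and slightly harms group~1. There are two ways to compensate. Setting $h=\sigma$ is free, but it takes about $d/\epsilon^2$ observations to learn $\sigma$. Raising $b$ needs no data, but costs accuracy. Since $G_2$ depends only on $b$, a rolling baseline never lets $b$ decrease again.

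\section{Related work}

\citet{liu} introduced delayed impact under a known model of outcomes. \citet{weber} removed that model by combining importance sampling with the Seldonian framework of \citet{thomas19}. Repeated high-confidence updates appear in \citet{thomas15}, where the certified quantity is also the objective, so exceeding the baseline is desirable. In \ELF\ the objective and the certified quantity differ, which makes exceeding the baseline costly.

The closest work concerns monotone decisions. \citet{gupta} propose fairness relative to past decisions. \citet{salem} require each group's scalar decision to be nondecreasing and obtain $\tilde O(\sqrt H)$ regret for separable smooth convex losses under a Polyak--\L{}ojasiewicz condition. \citet{chen} and \citet{jia} show that monotone arm sequences raise the regret for unimodal Lipschitz rewards to $\tilde\Theta(H^{3/4})$. These papers identify irreversible overshoot as the obstacle. In them, the monotone quantity is the decision itself, which the learner controls directly. Here the classifier may move in any direction, and the monotone quantities are a few unknown linear functionals of it. To our knowledge, the resulting gap between one and two groups is new.

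Bandits with a known constraint threshold and a known strictly safe action admit $\tilde O(\sqrt H)$ regret \citep{pacchiano}. \citet{daulton} study auxiliary constraints relative to a fixed status quo. \citet{sinha} prove a $K^{1/3}H^{2/3}$ lower bound for $K$ arms when the quality threshold depends on arms that are costly to sample. Our $H^{2/3}$ bound for the \emph{fixed} baseline uses their mechanism. By \eqref{eq:rate1}, that mechanism cannot produce the factor $d^{1/3}$ in our setting. \citet{bechavod} and \citet{saligrama} also use changes of measure to show that a fair or safe learner must wait. \citet{hou} quantify the cost of group-blind classification under static fairness.

Algorithm~\ref{alg:one} builds on policy elimination \citep{dudik} and on the coverage-based analysis of \citet{agarwal}. We add the penalty on DI and the line search that limit overshoot. Theorem~\ref{thm:robust} uses moment-matching priors in the manner of \citet{lepski} and \citet{cai}.

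\appendix

\section{Proof of Lemma~\ref{lem:est}}
\label{app:est}

One importance sampling estimate $Z$ satisfies $0\le\epsilon Z\le1$, $\E Z=V_j(\pi)$, and $\E Z^2\le\cov(\pi;q)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E e^{\pm\epsilon(Z-\E Z)}\le e^{\epsilon^2\cov(\pi;q)}.
\]
By Chernoff's bound, the error exceeds $\epsilon\cov(\pi;q)+\epsilon$ with probability at most $2e^{-n\epsilon^2}$. This gives the first claim, because $\cov\ge1$.

Apply that claim to each group and each of the $2^d$ deterministic classifiers. Apply Hoeffding's inequality to the loss of each deterministic classifier, and to $\hat p(A)-p(A)$ for each set $A$ of feature values. The total failure probability is at most $(2k+3)2^de^{-n\epsilon^2}$. Every classifier is a mixture of deterministic ones, and $V_j,\hat V_j,\ell,\hat\ell$, and $\cov(\cdot\,;q)$ are linear, so the bounds extend to $\Pi$. \qed

\section{Proof of Theorem~\ref{thm:never}}
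\label{app:never}

We perturb the instance so that accuracy itself slightly harms the binding group $j$. Let $\kappa>0$ be the minimum of $\Pr(c_j=1\mid X=x)$ over the support of $p$. For $s\in(0,1)$, obtain $P^s$ from $P$ by replacing each individual's impacts, independently with probability $s$, by
\[
I(y)=\kappa\,\frac{\Pr(Y\ne y\mid X)}{\Pr(c_j=1\mid X)}\in[0,1].
\]
Let $V_i^s$ be the DI functions of $P^s$. Then $V_j^s=(1-s)V_j+s\kappa\ell$, and $V_i^s\to V_i$ as $s\to0$ for every $i$.

Let $E_n^s$ be the event that $V_i^s(\pi_t)<V_i^s(\pi_{t-1})$ for some $i$ and some $t\le n$. Its probability under $P^s$ is at most $\delta$. By coupling the first $n$ individuals, its probability under $P$ is at most $\delta+ns$.

Let $E_n$ be the event that, for some $t\le n$, either \textbf{1)} $V_i(\pi_t)<V_i(\pi_{t-1})$ for some $i$, or \textbf{2)} $G_j(\pi_t)=0$ and $\ell(\pi_t)<\ell(\beta)$. Each sequence of classifiers in $E_n$ lies in $E_n^s$ for all small enough $s$. In case \textbf{1)} this follows from convergence of $V_i^s$. In case \textbf{2)} we have $V_j^s(\pi_t)<V_j^s(\pi_0)$, so some step decreases $V_j^s$. Fatou's lemma along a sequence $s\to0$ gives $\Pr(E_n)\le\delta$ under $P$. The events increase with $n$, so $\Pr(\bigcup_nE_n)\le\delta$.

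Outside this union, all gains are nonnegative and nondecreasing. As long as $G_j(\pi_t)=0$, we have $\ell(\pi_t)\ge\ell(\beta)>\ell^\star$. If $G_j(\pi_t)$ takes a first positive value $u$, then from that time on the classifiers lie in the compact set $\{\pi:G_j(\pi)\ge u,\ G_i(\pi)\ge0\ \forall i\}$. By Assumption~\ref{ass:bind} this set contains no optimum, so the minimum of $\ell$ over it exceeds $\ell^\star$. \qed

\section{Proof of Theorem~\ref{thm:permanent}}
\label{app:permanent}

We use the following standard consequence of the data-processing inequality. For probability measures $\mathbb P,\mathbb Q$ and an event $E$ with $\mathbb Q(E)\le e^{-x}$, where $x>0$,
\begin{equation}
\label{eq:fano}
\mathbb P(E)\le\big(\KL(\mathbb P\|\mathbb Q)+\ln2\big)/x.
\end{equation}
For $|\mu|\le3/4$, the divergence between Bernoulli distributions with means $1/2$ and $(1+\mu)/2$ is at most $\mu^2$ in either direction.

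We use the features, labels, and coordinates of Section~\ref{sec:instance}. Let $t_0$ be the first $t\le n+m$ with $a_t\ge3/4$, if there is one. The classifiers up to time $n+m$ depend on at most $n$ impacts. In both constructions below, the excess loss is $(1-a+b)/6$, and fairness forces $b_t$ to be nonnegative and nondecreasing. We will show that, with probability at least $1/2$,
\begin{equation}
\label{eq:goal}
\text{all updates are fair, and }\lambda b_{t_0}\ge\epsilon/4\text{ if $t_0$ exists.}
\end{equation}
On this event, the excess loss is at least $1/24$ before $t_0$, or up to time $n+m$ if $t_0$ does not exist. From $t_0$ on it is at least $\epsilon/(24\lambda)$. Since $\epsilon\le\lambda$, either (a) holds or the excess loss is at least $\epsilon/(24\lambda)$ at all times.

\paragraph{Two groups.} Suppose that $v\ge24$, and take the instance of Section~\ref{sec:instance} with $\epsilon=\min\{\lambda,\sqrt{v/(8n)}\}$. Let $\mathbb P$ be the joint law of a uniformly random $\sigma$ and $(\pi_t)_{t\le n+m}$. Define $\mathbb Q$ in the same way, but with the effects at $1,\dots,v$ set to zero. Only a sixth of the population is affected, so the chain rule gives $\KL(\mathbb P\|\mathbb Q)\le n\epsilon^2/6\le v/48$.

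Let $E$ be the event that $t_0$ exists and $\langle\sigma,h_{t_0}\rangle\ge1/2$. Under $\mathbb Q$ the classifiers are independent of $\sigma$, so Hoeffding's inequality gives $\mathbb Q(E)\le e^{-v/8}$. By \eqref{eq:fano},
\begin{equation}
\label{eq:04}
\mathbb P(E)\le1/6+(8\ln2)/v\le0.4.
\end{equation}
Hence, for some $\sigma$, with probability at least $0.6-\delta\ge1/2$ all updates are fair and $E$ fails. In that case $G_1(\pi_{t_0})\ge0$ and \eqref{eq:inst} give $\lambda b_{t_0}\ge\epsilon(3/4-1/2)$. This proves \eqref{eq:goal}.

\paragraph{One group.} Let the group be the whole population, and take $\epsilon=\min\{\lambda,\sqrt{L/(8n)}\}$. Let $P_0$ give everyone the effects $(0,\lambda,0)$ at $(\fA,\fB,i)$, and let $P_1$ give everyone $(-\epsilon,\lambda,0)$. The gains are $\lambda b/6$ and $(\lambda b-\epsilon a)/6$, respectively, so both instances have margin $\gamma$.

Let $E$ be the event that $t_0$ exists and $\lambda b_{t_0}<\epsilon/4$. Under $P_1$ it implies a negative gain, so it has probability at most $e^{-L}$. The divergence between the laws of $(\pi_t)_{t\le n+m}$ is at most $n\epsilon^2/3\le L/24$. By \eqref{eq:fano}, $E$ has probability at most $1/24+1/4$ under $P_0$. Adding $\delta$ proves \eqref{eq:goal} for $P_0$.

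\paragraph{Conclusion.} If $k\ge2$ and $v\ge\max\{24,L\}$, use the first construction; then $\Lambda_k\le3v$. Otherwise use the second; then $\Lambda_k\le26+2L\le12L$. Repeat a conditional as needed to have $k$ of them. In both cases $\epsilon\ge\min\{\lambda,\sqrt{\Lambda_k/(96n)}\}$. Since $24\lambda=288\gamma$ and $288\sqrt{96}<3000$, we obtain (b). \qed

\section{Proof of Theorem~\ref{thm:minimax}: lower bounds}
\label{app:lower}

It suffices to obtain each term, truncated at $H$, with probability at least $1/2$ on some instance. We first treat fixed-fair algorithms, with every conditional always true and $\beta\equiv1/2$. These bounds also apply to rolling-fair algorithms.

Let $P_0$ be as in Appendix~\ref{app:permanent}. For $\epsilon\le\lambda/2$, let $P_2$ differ from it only in that $I(0)$ has mean $1/2+\epsilon$ at $\fA$. The gain under $P_2$ is $(\lambda b-\epsilon a)/6$. Under $P_0$, a classifier with $\lambda b\ge\epsilon a$ has excess loss
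\begin{equation}
\label{eq:cushion}
(1-a+b)/6\ge(1-a+a\epsilon/\lambda)/6\ge\epsilon/(6\lambda).
\end{equation}

\paragraph{The delay.} Take $\epsilon=\lambda/2$. The classifiers $\pi_1,\dots,\pi_m$ have the same law under $P_0$ and $P_2$. Thus, with probability at least $1-2\delta$ under $P_0$, they all satisfy \eqref{eq:cushion} and no later excess loss is negative. Then $\Reg\ge\min\{m,H\}/12$.

\paragraph{The confidence term.} Let $R=(H^2L/\gamma^2)^{1/3}$ and $\epsilon=\min\{\lambda/2,\sqrt{L/(32R)}\}$. Put $A_t=\sum_{i\le t}(1-a_i)/6$. Let $E$ be the event that some $t\le H$ has $A_{t-1}\le R$ and $\lambda b_t<\epsilon a_t$. Under $P_2$ it has probability at most $\delta$.

Consider the experiment that reveals the algorithm's randomness and the record of individual $t$, including the impact, as long as $A_t\le R$. This experiment determines $E$, and $A_t$ is known before individual $t$ arrives. The two instances differ only when $X_t=\fA$ and $\widehat Y_t=0$, which has conditional probability $(1-a_t)/6$. The chain rule therefore bounds the divergence by $4\epsilon^2R\le L/8$. By \eqref{eq:fano}, $E$ has probability at most $3/8$ under $P_0$.

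So, with probability at least $1/2$, $E$ fails and every $b_t\ge0$. If also $\Reg\le R$, then $A_H\le R$, and \eqref{eq:cushion} holds for all $t\le H$. Hence $\Reg\ge\min\{R,H\epsilon/(6\lambda)\}=\Omega(\min\{H,R\})$.

\paragraph{The dimension term.} If $v<24$, this term is covered by the previous one, because $(H^2/\gamma^2)^{1/3}\ge\min\{H,\sqrt H/\gamma\}$. Otherwise give everyone the effects $(0,\lambda,\epsilon\sigma_i)$, with $\epsilon=\min\{\lambda,\sqrt{v/(16H)}\}$. The gain is $(\lambda b+\epsilon\langle\sigma,h\rangle)/6$, and $(1,-\epsilon/\lambda,\sigma)$ is optimal. A classifier with nonnegative gain has excess loss at least $\epsilon(1-\langle\sigma,h\rangle)/(6\lambda)$.

Let $E$ be the event $\langle\sigma,\frac1H\sum_{t\le H}h_t\rangle\ge1/2$. The divergence from $P_0$ is at most $H\epsilon^2/3\le v/48$, so \eqref{eq:04} holds by the same argument. For some $\sigma$, therefore, with probability at least $1/2$,
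\[
\Reg\ge H\epsilon/(12\lambda)=\Omega\big(\min\{H,\sqrt{dH}/\gamma\}\big).
\]

\paragraph{Two or more groups under a rolling baseline.} Let $R=(H^2(d+L)/\gamma^2)^{1/3}$, and apply Theorem~\ref{thm:permanent} with $n=\lceil R\rceil\le2R$. Case (a) gives $\Reg\ge\min\{H,R\}/24$. Case (b) gives $\Reg\ge\min\{H,R/\sqrt2\}/3000$. \qed

\section{Proof of Theorem~\ref{thm:minimax}: upper bounds}
\label{app:upper}

Regret never exceeds $H$, so we only need the second expression in each minimum.

\subsection{A single update}

If $2\xi>\gamma$, then $N=O((d+L)/\gamma^2)$. Together with $N^3\ge H^2(d+L)/\gamma^2$, this gives $H=O(N)$, and keeping $\beta$ suffices.

Otherwise $\epsilon\le\eta$, and the uniform bounds of Lemma~\ref{lem:est} hold with probability at least $1-\delta$. All gains are then estimated within $2\epsilon/\eta+4\epsilon\le\xi$, so any update is fair. If $u$ witnesses margin $\gamma$, then $(1-2\xi/\gamma)\pi^\star+(2\xi/\gamma)u$ has gains at least $2\xi$ and meets the empirical constraints. The chosen classifier thus has excess loss at most $2\xi/\gamma+2\epsilon$. Hence $\Reg\le N+m+O(H\epsilon/\gamma)=O(N+m)$.

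\subsection{One group under a rolling baseline}
\label{app:one}

\paragraph{Preliminaries.} We have $\sum_i\omega_i=O(\sqrt{L/N})$. If $N\le H$, then \eqref{eq:N} gives $\sqrt{d/N}\le\gamma\sqrt{N/H}$ and $\sqrt{L/N}\le\gamma N/H$, so $\epsilon_0=O(\gamma\sqrt{N/H})$. Line~1 therefore returns \NSF\ only when $H=O(N)$. Assume that it does not. Since $n_r\ge m$, the impacts needed in line~3 arrive before the epoch ends.

In epoch $r$ we apply Lemma~\ref{lem:est} twice, conditionally on the past. On the first batch we use the uniform bounds with $\epsilon_r$. On the second we use the pointwise bound with $\omega_r$ for $q$, $z$, and $\beta_r$, which are determined before that batch is examined. By linearity, that bound extends to every $\pi^\theta$. Since $n_r\epsilon_r^2\ge d+n_r\omega_r^2$, the failure probability is at most $11\delta2^{-r-5}$, and these probabilities sum to less than $\delta$. The lemma requires $\epsilon_r\le\min\beta_r$. This holds for $r=0$ by line~1 and follows for later epochs from the induction below. From now on, suppose that none of these bounds fails.

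Let $\Gamma=\max V-\min V\le1$. Then $|\hat\Gamma-\Gamma|\le4\epsilon_0/\eta\le\gamma/4$. On an instance with margin $\gamma$ we have $\Gamma\ge\gamma$, so line~4 does not return \NSF. On \emph{any} instance where it does not, $\hat\Gamma/2\le\Gamma\le3\hat\Gamma/2$, and hence
\begin{equation}
\label{eq:s}
s_r\le1/2,\qquad 20\rho_r/\eta\le s_r\Gamma\le(C_1-3)\rho_r.
\end{equation}
If $\pi^{\max}$ and $\pi^{\min}$ maximize and minimize $V$, then $\beta\pm\eta(\pi^{\max}-\pi^{\min})$ are classifiers with gains $\pm\eta\Gamma$.

\paragraph{Induction.} Let $\Delta_r(\pi)=V(\pi)-V(\beta_r)$ and $W_r=\sum_{i<r}w_i$. By \eqref{eq:eps}, both $W_r$ and $w_r$ are at most $\rho_r$, and both $\rho_r$ and $s_r$ decrease with $r$. We prove the following invariants.
\begin{itemize}
\item[(I1)] $\pi^\star\in S_r$.
\item[(I2)] $0\le G(\beta_r)\le(1-s_r)G(\pi^\star)+W_r$.
\item[(I3)] $\min\beta_r\ge s_r/C_2$. By \eqref{eq:s}, this is at least $\epsilon_r$.
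\item[(I4)] $\cov(\pi;\beta_r)\le C_2(1+\Delta_r(\pi)_+/\rho_r)$ for all $\pi\in S_r$.
\end{itemize}
They hold for $r=0$ because $C_2\ge1/\eta$. Assume them for $r$, and drop that index from $\Delta,s,\rho,w,\epsilon$. The sets $S_r$, $F$, and $Q$ are compact and convex.

\paragraph{Step 1: estimation errors.} The error of $\hat\Delta(\pi)$ is at most $2\epsilon(\cov(\pi;\beta_r)+2)$. Consequently, whenever
\begin{equation}
\label{eq:cov}
\cov(\pi;\beta_r)+2\le2C_1C_2\,(1+\Delta(\pi)_+/\rho),
\end{equation}
we have
\begin{equation}
\label{eq:err}
|\hat\Delta(\pi)-\Delta(\pi)|\le(\rho+\Delta(\pi)_+)/20.
\end{equation}
By (I4), this applies throughout $S_r$.

\paragraph{Step 2: elimination.} By (I2), $\Delta(\pi^\star)\ge-\rho$, so \eqref{eq:err} puts $\pi^\star$ in $F$. It also shows that every $\pi\in F$ has $G(\pi)\ge\Delta(\pi)\ge-3\rho$. Mix such a $\pi$ with a classifier of gain $\eta\Gamma$, giving the latter weight $s/2$. By \eqref{eq:s} the mixture has nonnegative gain, so $\ell^\star\le\ell(\pi)+s/2$.

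Since $\epsilon\le s/4$, it follows that $\hat\ell(\pi^\star)\le\min_F\hat\ell+s$. This proves (I1) for $r+1$. Members of $S_{r+1}$ have loss at most $\ell^\star+3s/2$, so
\begin{equation}
\label{eq:lossQ}
\ell\le\ell^\star+3s\quad\text{on }Q.
\end{equation}

\paragraph{Step 3: errors on $Q$.} Take $\zeta=(1-s)\pi+s(\beta+\pi')/2\in Q$. By \eqref{eq:s}, $|\Delta(\zeta)-\Delta(\pi)|\le(C_1-3)\rho$, so $\Delta(\zeta)\ge-C_1\rho$. By (I3), (I4), and $\Delta(\pi)_+\le\Delta(\pi)+3\rho$,
\[
\cov(\zeta;\beta_r)\le C_2(2+\Delta(\pi)_+/\rho)\le C_2(C_1+2+\Delta(\zeta)/\rho).
\]
The outer inequality is affine in $\zeta$ and also holds at $\beta_r$. Hence \eqref{eq:cov} and \eqref{eq:err} hold on the convex hull of $Q\cup\{\beta_r\}$. Using \eqref{eq:cov} on the second batch, together with $w\le\rho$, gives
\begin{equation}
\label{eq:hold}
|\tilde\Delta(\pi^\theta)-\Delta(\pi^\theta)|\le(w+\Delta(\pi^\theta)_+)/20\qquad\text{for all }\theta\in[0,1].
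\end{equation}

\paragraph{Step 4: the impacts of $q$ and $z$.} Let $\widehat\cov$ denote coverage computed with $\hat p$. First-order optimality of $q$ gives
\begin{equation}
\label{eq:foc}
0\le\widehat\cov(\zeta;q)\le2+\big(\hat\Delta(\zeta)-\hat\Delta(q)\big)/\rho\qquad\text{for all }\zeta\in Q.
\end{equation}
For $\pi\in S_{r+1}$, write $\pi^\circ=(1-s)\pi+s\beta\in Q$. Since $\Delta(\beta)\le0$, we have $\Delta(\pi^\circ)\le\Delta(\pi)_+$. The classifier $\pi'$ in line~7 can have any gain in $[-\eta\Gamma,\eta\Gamma]$. By \eqref{eq:s}, $Q$ therefore contains classifiers with $\Delta=\Delta(\pi^\circ)\pm10\rho$.

Applying \eqref{eq:foc} and \eqref{eq:err} to the lower one gives $\hat\Delta(q)\le\frac{21}{20}\Delta(\pi^\circ)_+-7\rho$. Applying \eqref{eq:err} to $q$ then gives $\Delta(q)\le\frac{21}{19}\Delta(\pi^\circ)_+$. Thus
\begin{equation}
\label{eq:q}
\tfrac34\Delta(q)\le\tfrac56\Delta(\pi^\circ)_+\qquad\text{for all }\pi\in S_{r+1}.
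\end{equation}
For $\pi=\pi^\star$, (I2) gives $\Delta(\pi^\circ)\ge-\rho$, so the upper one has $\Delta\ge9\rho$. By \eqref{eq:err}, $\hat\Delta(z)\ge8.5\rho$, and therefore $\Delta(z)\ge7\rho$.

\paragraph{Step 5: the fairness test.} At $\theta=1-1/C_1$ we have $\Delta(\pi^\theta)\ge-\rho+7\theta\rho\ge5\rho$, and the test passes by \eqref{eq:hold}. So the selected $\theta$ exists and is at most $1-1/C_1$.

By \eqref{eq:hold}, any classifier that passes has $\Delta>0$. If the selected $\theta$ is positive, the test holds with equality, and \eqref{eq:hold} gives $\Delta(\beta_{r+1})\le w$. If it is zero, then $\Delta(\beta_{r+1})=\frac34\Delta(q)$. With \eqref{eq:q}, we conclude that
\begin{equation}
\label{eq:step}
0<\Delta(\beta_{r+1})\le\max\{w,\tfrac56\Delta(\pi^\circ)_+\}\qquad\text{for all }\pi\in S_{r+1}.
\end{equation}
In particular, the update is fair. Taking $\pi=\pi^\star$ gives $G(\beta_{r+1})\le\max\{G(\beta_r)+w,(1-s)G(\pi^\star)\}$, which proves (I2) for $r+1$. Entrywise, $\beta_{r+1}\ge q/(2C_1)$ and $q\ge s\eta/2$. Since $C_2\ge4C_1/\eta$, this proves (I3).

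\paragraph{Step 6: coverage in the next epoch.} Let $\pi\in S_{r+1}$. The difference between $\cov(\pi^\circ;q)$ and $\widehat\cov(\pi^\circ;q)$ is at most $\|\hat p-p\|_1/\min q\le4\epsilon/(s\eta)\le1$. By \eqref{eq:foc}, \eqref{eq:err}, and $\Delta(q)\ge-C_1\rho$,
\[
\cov(\pi^\circ;q)\le C_1+4+2\Delta(\pi)_+/\rho.
\]
By \eqref{eq:step}, $\Delta_{r+1}(\pi)\ge\Delta(\pi)-\rho-\frac56\Delta(\pi)_+$, so $\Delta(\pi)_+\le6\rho+6\Delta_{r+1}(\pi)_+$. Finally, $\pi\le2\pi^\circ$ and $\beta_{r+1}\ge q/(2C_1)$ entrywise. Hence
\[
\cov(\pi;\beta_{r+1})\le4C_1\big(C_1+16+12\Delta_{r+1}(\pi)_+/\rho\big)\le C_2\big(1+\Delta_{r+1}(\pi)_+/\rho_{r+1}\big).
\]
This proves (I4) and completes the induction. The induction did not assume a margin, so Algorithm~\ref{alg:one} is rolling-fair.

\paragraph{Regret.} Let $e_r=\ell(\beta_r)-\ell^\star\ge0$. By \eqref{eq:lossQ}, $e_{r+1}\le e_r/4+3s_r$. Let $\bar r$ be the last epoch begun, and let $Z=\sum_{r\le\bar r}n_re_r$. Then $\Reg\le3Z$ and
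\[
Z\le N+Z/2+6\sum_{r<\bar r}n_rs_r.
\]
We have $s_r=O(\epsilon_r/\gamma)$ and $\sum_{r<\bar r}n_r\le H$, and the $n_r$ grow geometrically. Therefore
\begin{equation}
\label{eq:sum}
\sum_{r<\bar r}n_rs_r=O\big(\sqrt{dH}/\gamma+H\sqrt{L/N}/\gamma\big)=O(N),
\end{equation}
and $\Reg=O(N)$.

\subsection{Any number of groups under a fixed baseline}

Use the same epochs and the parameters \eqref{eq:N}--\eqref{eq:eps}, but set $\rho_r=16\epsilon_r/\eta$ and $s_r=16\rho_r/\gamma$. If $s_0>1/2$, keep $\beta$; as before, this implies $H=O(N)$. Let $\hat\tau_j$ be the estimate of $V_j(\beta)$ from epoch~0. In each epoch, put $\hat G_j=\hat V_j-\hat\tau_j$, with $\hat V_j$ computed from that epoch's first batch.

In epoch~0, let $u$ maximize $\min_j\hat G_j$, and keep $\beta$ forever if the maximum is below $3\gamma/4$. In every epoch, set $F=\{\pi\in S_r:\min_j\hat G_j(\pi)\ge-\rho_r\}$, returning \NSF\ if it is empty. Define $S_{r+1}$ as in line~6. Let $\beta_{r+1}$ maximize $\sum_{x,y}\hat p(x)\ln q(x,y)$ over
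\[
q\in Q=(1-s_r)S_{r+1}+s_r(\beta+u)/2.
\]

We apply Lemma~\ref{lem:est} uniformly in each epoch, and pointwise to obtain $|\hat\tau_j-V_j(\beta)|\le4\omega_0$. The total failure probability is again below $\delta$. The invariants are $\pi^\star\in S_r$, $\min\beta_r\ge\epsilon_r$, and $\cov(\cdot\,;\beta_r)\le6/\eta$ on $S_r$. They hold for $r=0$, and they imply
\[
|\hat G_j-G_j|\le12\epsilon_r/\eta+4\omega_0\le\rho_r\quad\text{on }S_r.
\]
Since $\rho_0\le\gamma/32$, the check in epoch~0 passes on instances with margin $\gamma$. Whenever it passes, $G_j(u)\ge\gamma/2$ for all $j$.

The set $F$ contains $\pi^\star$, and its members have gains at least $-2\rho_r$. Step~2 above, with $u$ as the classifier mixed in, gives $\pi^\star\in S_{r+1}$ and \eqref{eq:lossQ}. Members of $Q$ have gains at least $-2\rho_r+s_r\gamma/4\ge0$, so the algorithm is fixed-fair. Their entries are at least $s_r\eta/2\ge2\epsilon_r$. First-order optimality gives $\widehat\cov(\cdot\,;\beta_{r+1})\le2$ on $Q$. The true coverage is then at most $3$ on $Q$, and at most $6$ on $S_{r+1}$. The invariants therefore persist. Finally, $e_{r+1}\le3s_r$, and \eqref{eq:sum} gives $\Reg=O(N)$. \qed

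\section{Proof of Theorem~\ref{thm:robust}}
\label{app:robust}

In this family, the obvious accuracy improvement benefits both groups. Taking it largely fixes how the benefit is split between them, and the most accurate split is hard to learn.

\paragraph{The family.} Set
\[
v=d-1,\qquad J=\lceil2\ln(10d)\rceil,\qquad n=\big\lceil(H^2v/J)^{1/3}\big\rceil,\qquad\alpha=\sqrt{vJ/(4n)}.
\]
The assumption gives $H\ge vJ^2$, so $vJ\le n\le H$ and $\alpha\le1$. The feature value is $\fA$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,v\}$. The group $T\in\{1,2\}$ is uniform and independent of $(X,Y)$. At $\fA$, let $Y=1$ and $I(y)=y$. At $i$, let $\Pr(Y=1\mid X=i)=(1+\alpha z_i)/2$, where $z\in[-1,1]^v$ indexes the family. There, let $I(y)=y$ for group~1 and $I(y)=1-y$ for group~2.

Use coordinates $a,h_i$ as in Section~\ref{sec:instance}, and let $\bar h=\frac1v\sum_ih_i$. For every $z$,
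\[
G_1=(a+\bar h)/8,\qquad G_2=(a-\bar h)/8.
\]
The classifier $a=1$, $h=0$ gives margin $1/8$. Every classifier with $a=1$ has nonnegative gains, so
\begin{equation}
\label{eq:excess}
\ell-\ell^\star=\frac{1-a}4+\frac\alpha{4v}\sum_i\big(|z_i|-z_ih_i\big).
\end{equation}

\paragraph{Two priors.} Let $x_0=1/(200J)$. Bernstein's inequality states that a polynomial $f$ of degree at most $J$ satisfies $|f'(x)|\le J\|f\|/\sqrt{1-x^2}$ on $(-1,1)$, where $\|f\|=\max_{[-1,1]}|f|$. Hence $|f(x_0)-f(-x_0)|\le\|f\|/80$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu=\nu^+-\nu^-$ on $[-1,1]$, of total variation norm at most $1/80$, with $\int f\,d\nu=f(x_0)-f(-x_0)$ for all such $f$. Taking $f=1$ shows that $\nu^+$ and $\nu^-$ have equal mass, at most $1/160$.

Let $\mu_+$ be the normalization of $\nu^-$ plus a unit atom at $x_0$. Let $\mu_-$ be the normalization of $\nu^+$ plus a unit atom at $-x_0$. Their moments agree up to degree $J$, and $\mu_\pm(\{\pm x_0\})\ge1-1/160$. Let $\mathbb P_\pm$ be the law of $z$ and the algorithm's run when the $z_i$ are drawn independently from $\mu_\pm$.

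\paragraph{The priors are hard to distinguish.} Condition on the features and groups of the first $n$ individuals, and let $N_i$ of them have $X=i$. Labels at different feature values are then independent. Code the labels at $i$ as signs $y_l$. Their density with respect to the uniform distribution is $\int\prod_{l\le N_i}(1+\alpha xy_l)\,d\mu_\pm(x)$. Expand the product. Terms of degree at most $J$ agree under the two priors, and the other moments differ by at most $2$. By Parseval's identity and the Cauchy--Schwarz inequality, the total variation distance at $i$ is at most $\big(\sum_{l>J}\binom{N_i}l\alpha^{2l}\big)^{1/2}$.

We have $\E\binom{N_i}l\le(n/(2v))^l/l!$ and $n\alpha^2/(2v)=J/8$. Summing over $i$ and using Jensen's inequality, the distance between the two laws of $(X_t,Y_t,T_t)_{t\le n}$ is at most
\[
v\Big(\sum_{l>J}\frac{(J/8)^l}{l!}\Big)^{1/2}\le v\Big(\sum_{l>J}e^{-l}\Big)^{1/2}\le ve^{-J/2}\le\frac1{10}.
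\]
Impacts are known functions of $(X,T,\widehat Y)$, so the same bound holds for the laws of $(\pi_t)_{t\le n}$.

\paragraph{Conclusion.} Let $t_0$ be the first $t\le n$ with $a_t\ge3/4$. Let $E_+$ be the event that $t_0$ does not exist or $\bar h_{t_0}\le0$. Define $E_-$ in the same way with $\bar h_{t_0}\ge0$. These events cover all outcomes, so $\mathbb P_+(E_+)+\mathbb P_-(E_-)\ge0.9$. Suppose that $\mathbb P_+(E_+)\ge0.45$; the other case is the same with signs and groups exchanged.

By Markov's inequality, more than $v/8$ of the $z_i$ differ from $x_0$ with probability at most $1/20$. Thus, with probability at least $0.45-0.05-\delta>1/3$, three things hold: $E_+$ occurs, at most $v/8$ of the $z_i$ differ from $x_0$, and the tolerance is respected at all times. Consider this event.

If $t_0$ does not exist, \eqref{eq:excess} gives $\Reg\ge n/16$. Otherwise, for $t\ge t_0$ the constraint for group~2 gives
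\[
1-\bar h_t\ge a_t-\bar h_t\ge a_{t_0}-\bar h_{t_0}-\tfrac14\ge\tfrac12.
\]
Indices with $z_i\ne x_0$ contribute at most $1/4$ to $1-\bar h_t=\frac1v\sum_i(1-h_{t,i})$, so those with $z_i=x_0$ contribute at least $1/4$. By \eqref{eq:excess}, the excess loss is at least $\alpha x_0/16$. Before $t_0$ it is at least $1/16\ge\alpha x_0/16$. In all cases,
\[
\Reg\ge\min\Big\{\frac n{16},\ \frac H{6400}\sqrt{\frac v{nJ}}\Big\}\ge c\Big(\frac{H^2d}{\ln d}\Big)^{1/3}.
\]
This has probability greater than $1/3$ on average over $z$, and hence for some fixed $z$. \qed

\end{document}
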